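# The Tradeoff Between Memory and Asymptotic Error in Principal Component Analysis Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how the best attainable asymptotic mean square error (AMSE) of online principal component analysis depends on the number of variables stored. We consider smooth learning rules that are affine in the current sample, with arbitrary auxiliary variables and arbitrary time-varying matrix gains. The efficiency of a rule is the worst-case ratio of the batch AMSE to its own. For $p$ eigenvectors in dimension $d$, and $xd$ stored variables with $p\le x\le 2p$, we prove that the best efficiency tends to $(\lfloor x\rfloor-p)/p$ as $d\to\infty$. Thus memory helps only in whole vectors, and each extra vector adds $1/p$ to the efficiency. For one eigenvector, $2d-2$ variables are necessary and sufficient to match the batch AMSE, while $2d-4$ variables cannot come within any constant factor of it. In particular, Polyak–Ruppert averaging uses the least possible memory.**

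***Index Terms*—Asymptotic efficiency, iterate averaging, memory lower bounds, PCA algorithms, stochastic approximation.**

## I. Introduction

We study which online algorithm for principal component analysis (PCA) has the smallest error at a given cost. The data are random symmetric matrices $A_k\in\Re^{d\times d}$ with mean $A$, typically $A_k=\mathbf x_k\mathbf x_k^T$. The goal is the matrix $\Phi_p$ of the $p$ leading eigenvectors of $A$. Two classical algorithms are the Oja–Sanger rule [11], [15]

$$W_k=W_{k-1}+\eta_k\big(A_kW_{k-1}-W_{k-1}\mathrm{UT}_\gamma[W_{k-1}^TA_kW_{k-1}]\big)\tag{1}$$

and Xu's rule [18], which adds to (1) the term

$$\eta_kA_kW_{k-1}\big(I-\mathrm{UT}_\gamma[W_{k-1}^TW_{k-1}]\big).\tag{2}$$

The operator $\mathrm{UT}_\gamma$ keeps the diagonal and $\gamma$ times the strict upper triangle.

Chatterjee, Roychowdhury, and Chong [5] asked what the extra work in (2) buys, and compared the AMSE's of the two rules through Fabian's theorem [6]. We ask the corresponding question of all rules at once, measuring cost by the number of variables carried from one sample to the next.

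Much is now known about upper bounds. Suitably tuned, Oja's algorithm has a nearly optimal worst-case rate [2], [8], [9]. Its constant, however, is generally larger than that of batch PCA, which diagonalizes the sample mean. The standard remedy is the averaging of Ruppert [14] and of Polyak and Juditsky [13]. It was carried to manifolds in [16], and Pham, Rinaldo, and Sarkar [12] recently gave a global analysis for principal subspaces. Averaging stores a second copy of the weights.

Less is known about whether that cost is necessary. Ge *et al.* [7] showed that the unaveraged iterate of stochastic gradient descent is infinitely often far from optimal, whatever its scalar gains. That result concerns one algorithm. Wu, Wang, and Deng [17] bound the memory of finite-state algorithms for estimating a mean. Abelson [1] introduced rank arguments for counting the real numbers that a smooth computation must transmit, and our approach is in that spirit. We know of no earlier lower bound on the number of variables needed for a given AMSE in PCA.

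In summary, for the class of rules defined in Section II, we obtain the following results.

1. For fixed $p$ and large $d$, the best efficiency is a staircase function of memory, rising by $1/p$ with each extra vector.
2. With less than about one extra vector, the efficiency is exactly zero. For large $d$, this covers (1), (2), and every other rule that stores only $W_k$, whatever its gains and its computation per sample.
3. Matching batch PCA requires $2pd-O(p^2)$ variables, and exactly $2d-2$ when $p=1$. This holds already for Gaussian data whose covariance ranges over an arbitrarily small open set.
4. With a single gain proportional to $1/k$, the best case in [5], matching batch PCA requires storing essentially the whole covariance matrix.

Section II defines the rules and their efficiency. Section III states the theorems and proves the lower bounds. Section IV constructs a rule that attains them, and Section V discusses the scope of the results.

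## II. Background and Definitions

Let $\mathcal S$ be the space of symmetric $d\times d$ matrices, and let $\mathcal A\subset\mathcal S$ consist of those with eigenvalues $\lambda_1>\dots>\lambda_d>0$. The eigenvectors are $\phi_1,\dots,\phi_d$. We fix $1\le p<d$ and put

$$q=d-p,\qquad N=pq+p(p-1)/2 .$$

Thus $N$ is the number of degrees of freedom of $\Phi_p$. Unmarked norms are Euclidean or Frobenius norms.

*Assumption (A1):* The $A_k$ are independent and identically distributed, with mean $A\in\mathcal A$ and finite second moments. We write $\xi_k=A_k-A$.

Let $\Psi_A$ be the derivative of $A\mapsto\Phi_p$. For $a\in\mathcal S$, the $i$th column of $\Psi_Aa$ is $\sum_{l\ne i}\phi_l\phi_l^Ta\phi_i/(\lambda_i-\lambda_l)$. The kernel $\mathcal D$ of $\Psi_A$ has codimension $N$. It is spanned by the matrices $\phi_i\phi_i^T$ with $i\le p$ and $uu^T$ with $u\perp\Phi_p$. The AMSE of batch PCA is

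$$\mathrm{AMSE}_0=E\|\Psi_A\xi_1\|^2 .$$

For Gaussian data it equals $\sum_{i\le p}\sum_{l\neq i}\lambda_i\lambda_l/(\lambda_i-\lambda_l)^2$ [3].

A *rule with $m$ variables* has a state $\theta_k\in\Re^m$ and the form

$$\theta_k=\theta_{k-1}+G_k(\theta_{k-1})\,\mathbf h(\theta_{k-1},A_k),\qquad W_k=\pi(\theta_k).\tag{3}$$

The maps $\mathbf h$, $G_k$, and $\pi$ are smooth. The vector $\mathbf h$ may have any finite length and is affine in its second argument. The gain matrices $G_k$ depend on $k$ in an arbitrary deterministic way.

We also allow the state to lie on an $m$-dimensional manifold. Then $G_k\mathbf h$ is a tangent vector, and the step is followed by a smooth retraction, such as orthonormalization. Throughout,

$$s=m-N$$

is the number of *spare variables*.

*Assumption (A2):* For each $A\in\mathcal A$ there is an equilibrium $\theta^*(A)$ with $\mathbf h(\theta^*,A)=0$ and $\pi(\theta^*)=\Phi_p$, at which $J=\partial_\theta\mathbf h$ is injective. It depends continuously on the eigenvalues and eigenvectors of $A$. We suppress the choice of signs, which are continued along paths.

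At the equilibrium, let $B=\partial_A\mathbf h$, $C=D\pi$, and $G_k=G_k(\theta^*)$. Since $\mathbf h$ is affine in $A$, these maps depend on $A$ only through $\theta^*$. Linearizing (3) gives the first-order error $\sum_{k\le n}M_{n,k}\xi_k$ of $W_n$, where

$$L_{n,k}=C(I+G_nJ)\cdots(I+G_{k+1}J),\qquad M_{n,k}=L_{n,k}G_kB .$$

*Assumption (A3):* The initial error is forgotten, i.e., $L_{n,0}\to0$ for each $A$.

From now on, every rule satisfies (A2) and (A3). Examples are (1) and (2), their averaged versions, and their versions with more than $p$ neurons. We define

$$\mathrm{AMSE}=\limsup_{n\to\infty}\;n\sum_{k\le n}E\|M_{n,k}\xi_1\|^2 .\tag{4}$$

This is the variance that Fabian's theorem [6] and its two-time-scale extension [10] deliver when they apply. Unlike [5], we linearize all columns jointly and sum their errors.

The *efficiency* $e$ of a rule is the largest number such that $e\cdot\mathrm{AMSE}\le\mathrm{AMSE}_0$ for all data $A_k=\mathbf x_k\mathbf x_k^T$ that satisfy (A1) with $\mathbf x_k$ bounded. If no positive number works, then $e=0$.

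By the implicit function theorem, $\theta^*$ is smooth. Its derivative $T=T_A$ satisfies

$$JT=-B,\qquad CT=\Psi_A.\tag{5}$$

*Proposition (P1):* Let $R_{n,k}=L_{n,k}T$. Then

$$R_{n,k}=\Psi_A-\sum_{k<l\le n}M_{n,l}=L_{n,0}T+\sum_{l\le k}M_{n,l}.\tag{6}$$

Consequently $\sum_kM_{n,k}\to\Psi_A$, $\mathrm{AMSE}\ge\mathrm{AMSE}_0$, and $e\le1$.

*Proof:* By (5), $(I+G_kJ)T=T-G_kB$. Hence $R_{n,k}-R_{n,k-1}=M_{n,k}$, and $R_{n,n}=\Psi_A$. The rest follows from (A3) and the Cauchy–Schwarz inequality. □

Call $A_0$ *generic* if the rank of $B$ is constant near $A_0$. Rank is lower semicontinuous, so generic matrices are open and dense in $\mathcal A$. Given a generic $A_0$, call $A=A_0+\Delta$ a *twin* of $A_0$ if $\Delta\in\ker B$ and the segment from $A_0$ to $A$ lies in $\mathcal A$.

We identify the orthogonal complement of $\Phi_p$ with $\Re^q$ through the remaining eigenvectors of $A_0$. Then

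$$\mathcal X=\{\Delta\in\ker B:\ \Delta\Phi_p=0\}$$

is a space of symmetric $q\times q$ matrices.

*Proposition (P2):* Let $A_0$ be generic.

1. The space $\ker B$ has codimension at most $s$ in $\mathcal D$. Hence $\mathcal X$ has codimension at most $s$ among the symmetric $q\times q$ matrices.
2. Every twin $A$ has $\theta^*(A)=\theta^*(A_0)$. Moreover, there is a linear map $U_A$ on $\mathcal S$ with $T_AU_A=T_{A_0}$, and therefore $\Psi_AU_A=\Psi_{A_0}$.

*Proof:* By (5), $\ker B=\ker T\subset\mathcal D$. Since $T$ has rank at most $m$, the first claim follows.

Let $\theta^0=\theta^*(A_0)$. Since $\mathbf h$ is affine, $\mathbf h(\theta^0,\cdot)$ vanishes on the segment from $A_0$ to $A$. The part of the segment where $\theta^*=\theta^0$ is closed by continuity. It is open because injectivity of $J$ makes the equilibrium locally unique. So it is the whole segment.

Now take $b\in\mathcal S$, and put $\theta(t)=\theta^*(A_0+tb)$. The projector $P(t)$ onto the kernel of $B$ at $\theta(t)$ is smooth near $t=0$, because the rank is constant. The path

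$$A(t)=A_0+tb+P(t)\Delta$$

satisfies $A(0)=A$ and $\mathbf h(\theta(t),A(t))=0$. Differentiating and using (5) at $A$ gives $J_A(T_{A_0}b-T_A\dot A(0))=0$. Thus the range of $T_A$ contains that of $T_{A_0}$, which gives $U_A$. □

## III. Lower Bounds on the Asymptotic Mean Squared Error

*Outline of Approach and Summary of Results:* A rule applies the same gains to all twins, although they call for very different gains. At each step it can compensate in at most $s$ noise directions. We construct twins for which the other directions are wasted, and count how much of the data remains useful. The results are as follows.

**Theorem 1:** Let $j\ge0$ and $\ell\ge1$ be integers with $s<(j+1)(q-3\ell)$. Then

$$e\le \frac jp+\frac s{\ell^2}.$$

**Theorem 2:** If $s\le q-2$, then $e=0$.

**Theorem 3:** Suppose that $\mathrm{AMSE}=\mathrm{AMSE}_0$ for zero-mean Gaussian $\mathbf x_k$, for every covariance in a nonempty open subset of $\mathcal A$. Assumptions (A2) and (A3) are needed only on that subset. Then:

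1. $m\ge N+pq-2p(p-1)$;
2. if $G_k=G/k$ for a fixed matrix function $G$, then $m\ge d(d+1)/2-1$.

**Theorem 4:** For each $j\in\{1,\dots,p\}$ there is a rule with $m=N+jq+p-1$ variables for which $\mathrm{AMSE}\le(p/j)\,\mathrm{AMSE}_0$ under (A1). In particular, $e\ge j/p$.

**Corollary:** Let $e^*(m)$ be the supremum of the efficiencies of rules with at most $m$ variables. For fixed $p$ and real $x\in[p,2p]$,

$$\lim_{d\to\infty}e^*(\lfloor xd\rfloor)=\frac{\lfloor x\rfloor-p}{p}.\tag{7}$$

For $p=1$ and every $d$, a rule of efficiency one exists if and only if $m\ge2d-2$, and every rule with $m\le2d-4$ has efficiency zero.

*Proof:* Put $j=\lfloor x\rfloor-p$. Theorem 1 with $\ell=\lfloor cd\rfloor$, for a small constant $c>0$, gives $e^*\le j/p+O(1/d)$. For $j\geq 1$, the rule of Theorem 4 has at most $(p+j)d$ variables. This proves (7).

For $p=1$ we have $N=q=d-1$, and we apply Theorems 2–4. Theorem 3 applies to a rule of efficiency one because both AMSE's depend only on the second and fourth moments of $\mathbf x_k$, and bounded laws reproduce the Gaussian ones. □

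### A. Estimates Common to the Lower Bounds

*Step 1: An Identity Shared by All Twins:* Fix a generic $A_0$, and let $A$ be a twin with $A-A_0\in\mathcal X$. A subscript or superscript $0$ refers to $A_0$.

Regard $v\in\Re^{q\times p}$ as a $d\times p$ matrix whose columns are orthogonal to $\Phi_p$, and put $\hat v=v\Phi_p^T+\Phi_pv^T$. Then

$$\Psi_A\hat v=\mathcal H_A^{-1}v,$$

where $\mathcal H_A$ multiplies the $i$th column by $\lambda_iI-A$. We also write $H_A$ for $\lambda_pI-A$ acting on $\Re^q$.

The map $T_0$ is injective on $\mathcal D^\perp$, so $T_0\mathcal D^\perp$ has codimension $s$ in $\Re^m$. Hence

$$K_k=\{v\in\Re^{q\times p}:\ G_kB\hat v\in T_0\mathcal D^\perp\}$$

has codimension at most $s$. Define the linear map $g_k:K_k\to\mathcal D^\perp$ by $G_kB\hat v=T_0g_kv$. Neither $K_k$ nor $g_k$ depends on the twin. By (P2),

$$M^A_{n,k}\hat v=R^A_{n,k}U_A\,g_kv\qquad(v\in K_k),\tag{8}$$

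where we take $U_{A_0}=I$.

*Step 2: What Positive Efficiency Implies:* For the rest of this subsection assume $e>0$, and put $\kappa=\sqrt{N/e}$. For $a\in\mathcal S$ let

$$|a|^2=\limsup_n\; n\sum_k\|M_{n,k}a\|^2 .$$

This quantity obeys the triangle inequality. We claim that, for every $u\in\Re^d$,

$$|uu^T|^2\le\|\Psi_A(uu^T)\|^2/e.\tag{9}$$

Choose $\delta>0$ with $A-\delta uu^T$ positive definite. For small $\alpha>0$ and large $r$, define $\mathbf x$ as follows.

- With probability $\delta/r^2$, it equals $\pm ru$.
- With probability $\alpha$, it is drawn from a fixed bounded law with second moment $(A-\delta uu^T)/\alpha$.
- Otherwise it is zero.

Then $E\mathbf x\mathbf x^T=A$ and $\mathrm{AMSE}_0\le\delta r^2\|\Psi_A(uu^T)\|^2+O(1)$ as $r\to\infty$.

For any linear $M$ we have $E\|M\xi_1\|^2=\frac12E\|M(A_1-A_2)\|^2$. Keeping only the atoms $0$ and $r^2uu^T$ gives

$$\mathrm{AMSE}\ge(1-\alpha-\delta/r^2)\,\delta r^2\,|uu^T|^2 .$$

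The maps $M_{n,k}$ depend on the law only through $A$. Letting $r\to\infty$ and then $\alpha\to0$ proves (9).

By (9), $|a|=0$ on a spanning set of $\mathcal D$, and hence on $\mathcal D$. Next take $u=\phi_i+w$, where $i\le p$ and $w$ is either orthogonal to $\Phi_p$ or another column of it. This gives $|a|^2\le\|\Psi_Aa\|^2/e$ for $a=\phi_iw^T+w\phi_i^T$.

The $N$ matrices $\phi_i\phi_l^T+\phi_l\phi_i^T$, with $i\le p$ and $l>i$, form a basis of $\mathcal D^\perp$ and have orthogonal images under $\Psi_A$. Expanding in them, we obtain, uniformly in $a\in\mathcal S$,

$$\Big(n\sum_k\|M_{n,k}a\|^2\Big)^{1/2}\le\kappa\|\Psi_Aa\|+o(1)\|a\|.\tag{10}$$

For $y\in\Re^{q\times p}$ define $X_{n,k}y=M_{n,k}\hat v$ with $v=\mathcal H_Ay$. Then

$$\sum_kX_{n,k}y\to y,\qquad \limsup_n\;n\sum_k\|X_{n,k}y\|^2\le\|y\|^2/e,\tag{11}$$

the second statement holding when $y$ has a single nonzero column. Summing over a basis gives $\sum_k\|X_{n,k}\|\le\kappa+o(1)$.

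*Step 3: The Gains Are Small on $K_k$:* We show that there are numbers $\tau_k\geq 0$, the same for all twins, with two properties. First, for each $\varepsilon\in(0,1)$,

$$\limsup_n\sum_{\varepsilon n<k\le n}\tau_k\le c(\varepsilon),\tag{12}$$

where $c(\varepsilon)$ depends only on $\varepsilon$ and $\kappa$. Second, for each twin $A$, all large $n$, and all $k\le n$,

$$\|X^A_{n,k}y\|\le\tau_k\|\mathcal H_0^{-1}\mathcal H_Ay\|\qquad\text{whenever }\mathcal H_Ay\in K_k.\tag{13}$$

Let $\tau_k$ be the least nonnegative number with $2\kappa\|\Psi_0g_kv\|\le\tau_k\|\mathcal H_0^{-1}v\|$ on $K_k$. By (6), (10), and $\Psi_AU_A=\Psi_0$, we have

$$\|R^A_{n,k}U_Ab\|\le2\kappa\|\Psi_0b\|$$

for $b\in\mathcal D^\perp$ and large $n$. Together with (8), this gives (13).

For (12), consider the window $(1-1/(16\kappa^2))n\le k\le n$. For large $n$ and $b\in\mathcal D^\perp$, (6) and (10) give

$$\|R^0_{n,k}b-\Psi_0b\|\le2\kappa\sqrt{1-k/n}\;\|\Psi_0b\|\le\tfrac12\|\Psi_0b\| .$$

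Applying (8) at $A_0$ yields $\tau_k\le4\kappa\|X^0_{n,k}\|$. So the sum of $\tau_k$ over the window is at most $5\kappa^2$ for large $n$. The interval $(\varepsilon n,n]$ is covered by a number of such windows that depends only on $\varepsilon$ and $\kappa$. This proves (12).

*Step 4: A Counting Inequality:* Let $\mathcal U\subset\Re^{q\times p}$ have dimension $D$ and an orthonormal basis of matrices with a single nonzero column. Let $Y_k$ be the compression of $X_{n,k}$ to $\mathcal U$. Let $\Gamma_k$ be symmetric maps on $\mathcal U$ with eigenvalues in $[0,1]$, and suppose that

$$\limsup_n\sum_{\varepsilon n<k\le n}\|Y_k\Gamma_k\|_{\rm op}\le\delta .$$

Then, for every integer $t\ge1$,

$$1\le\sqrt{\varepsilon/e}+t\delta+\Big(\frac1{eD}\liminf_n\frac1n\sum_{k\le n}\mathrm{tr}\,(I-\Gamma_k)^{2t}\Big)^{1/2}.\tag{14}$$

Indeed, (11) gives $\sum_k\mathrm{tr}\,Y_k\to D$ and $n\sum_k\|Y_k\|^2\le D/e+o(1)$. The terms with $k\le\varepsilon n$ contribute at most $D\sqrt{\varepsilon/e}+o(1)$ to the first sum. For the other terms, the identity $I=(I-\Gamma)^t+\Gamma\sum_{i<t}(I-\Gamma)^i$ gives

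$$\mathrm{tr}\,Y_k\le\|Y_k\|\,\|(I-\Gamma_k)^t\|+Dt\,\|Y_k\Gamma_k\|_{\rm op}.$$

Summing, applying the Cauchy–Schwarz inequality, and dividing by $D$ proves (14).

### B. Proof of Theorem 1

We may assume $e>0$. Split $\Re^q=\Re^\ell\oplus\Re^{q-\ell}$.

*Step 1: Construction of the Twins:* Fix $r\ge1$, and let $\sigma>0$ be sufficiently small in terms of $r$. Choose a generic $A_0$ with

$$\lambda_p>3,\qquad\lambda_1-\lambda_p<\sigma^2,\qquad H_0=\mathrm{diag}(H',H''),$$

where $H'/\sigma$ and $H''$ are within $\sigma$ of fixed diagonal matrices with distinct entries in $(1,2)$. For $F\in\Re^{\ell\times(q-\ell)}$ put

$$\Delta_F=\begin{bmatrix}0&H'F\\F^TH'&0\end{bmatrix},\qquad \mathcal F_r=\{F:\Delta_F\in\mathcal X\}.$$

By (P2), $\mathcal F_r$ has codimension at most $s$.

Let $F\in\mathcal F_r$ with $\|F\|\le1$, and let $A=A_0+r\Delta_F$. The off-diagonal block has size $O(\sigma r)$, and the spectra of $H'$ and $H''$ are at least $1/2$ apart. So the eigenvalues move by $O(\sigma^2r^2)$ along the segment. For small $\sigma$, those of $H_A$ remain positive, distinct, and below $\lambda_p$. Hence $A$ is a twin.

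For $z\in\Re^{(q-\ell)\times p}$, let $y=(y',y'')$ solve $\mathcal H_Ay=\mathcal H_0(0,z)$. With $\delta_i=\lambda_i-\lambda_p$, its $i$th column satisfies

$$(H'+\delta_iI)y'_i=rH'Fy''_i,\qquad (H''+\delta_iI)(y''_i-z_i)=rF^TH'y'_i .$$

Thus $y=(rFz,z)+O(\sigma r^3)\|z\|$, and $\|y-(rFz,0)\|\le2\|z\|$ for small $\sigma$.

Let $\Pi_k$ be the orthogonal projector onto $\{z:\mathcal H_0(0,z)\in K_k\}$. Its kernel has dimension at most $s$. For $z$ in its range, (13) gives

$$\|X^A_{n,k}(Fz,0)\|\le\big(\tau_k+2\|X^A_{n,k}\|\big)\|z\|/r .\tag{15}$$

*Step 2: Passage to the Limit:* Apply (14) with $\mathcal U=\Re^{\ell\times p}$, $D=\ell p$, and $\Gamma_kb=F\,\Pi_k(F^Tb)$. By (12) and (15) we may take $\delta=(c(\varepsilon)+2\kappa)/r$.

Let $\nu_r$ be a weak limit point of the empirical distributions of $\Pi_1,\dots,\Pi_n$. It does not depend on $F$. The lower limit in (14) is at most $\int\mathrm{tr}\,(I-\Gamma)^{2t}d\nu_r$.

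By compactness, along a sequence $r\to\infty$ the spaces $\mathcal F_r$ converge to a space $\mathcal F$ of codimension at most $s$, and the $\nu_r$ converge to a probability measure $\nu$. The integrand is continuous in $(F,\Pi)$. We let $r\to\infty$, then $\varepsilon\to0$, and then $t\to\infty$. The result is $\int\dim\ker\Gamma\,d\nu\ge e\ell p$ for $F\in\mathcal F$ with $\|F\|<1$.

Writing $S=\ker\Pi$ and rescaling $F$, we obtain

$$\int\dim\{b\in\Re^{\ell\times p}:F^Tb\in S\}\,d\nu\ \ge\ e\,\ell p\qquad\text{for all }F\in\mathcal F.\tag{16}$$

*Step 3: Bounding the Dimension:* Fix $S$ with $\dim S\le s$, and draw $F$ from the standard Gaussian law on $\mathcal F$. Let $f_1,\dots,f_\ell$ be the columns of $F^T$, and let $V_l=\mathrm{span}(f_1,\dots,f_{l-1})$. Filtering by the last nonzero row of $b$ shows that the dimension in (16) equals $\sum_ld_l$, where

$$d_l=\dim\{\beta\in\Re^p:\ f_l\beta^T\in S+V_l\otimes\Re^p\}\le p .$$

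Given $f_1,\dots,f_{l-1}$, the vector $f_l$ has a nondegenerate Gaussian law on an affine space of a fixed codimension $c_l$. These codimensions add up to the codimension of $\mathcal F$. Hence at most $s/\ell$ indices have $c_l>\ell$.

Consider an index with $c_l\le\ell$, and suppose that $d_l\ge j+1$ with positive conditional probability. The values of $f_l$ for which this happens span a space of dimension at least $q-2\ell$. So $q-3\ell$ of them are linearly independent modulo $V_l$.

Each such value $f$ supplies a $(j+1)$-dimensional space of matrices $f\beta^T$ in the image of $S$ in $(\Re^{q-\ell}/V_l)\otimes\Re^p$. These spaces are independent. Therefore $s\ge(j+1)(q-3\ell)$, contrary to the hypothesis.

It follows that $\sum_ld_l\le j\ell+ps/\ell$ almost surely. Averaging (16) over $F$ and applying Fubini's theorem gives $e\ell p\le j\ell+ps/\ell$. □

### C. Proof of Theorem 2

Suppose that $s\le q-2$ and $e>0$.

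*Step 1: Twins with a Vanishing Gap:* Choose a generic $A_0$ with $\lambda_p>q+1$ and $H_0$ close to $\mathrm{diag}(0,1,\dots,q-1)$. Let $\sigma>0$ be the smallest eigenvalue of $H_0$, with eigenvector $u_0$.

Since $s<q$, the space $\mathcal X$ contains a nonzero matrix $\Delta=u_0w^T+wu_0^T$. Scale it so that $\|\Delta\|=1/5$. Then $\|\Delta u_0\|\ge1/10$. If both $H_0\pm\Delta$ were nonnegative definite, we would have $\|\Delta u_0\|^2\le\sigma\|H_0\|_{\rm op}$. For small $\sigma$, one of them therefore has a negative eigenvalue.

On the ball of radius $1/4$ about $H_0$ in $H_0+\mathcal X$, all eigenvalues are simple. The smallest eigenvalue and its unit eigenvector $u(H)$ are analytic there, and that eigenvalue takes both signs. At any of its zeros $H$, its derivative toward $H_0$ is $u^TH_0u>0$. So the zeros form a nonempty analytic hypersurface. Let $\mathcal Z$ be a connected coordinate patch of it.

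*Step 2: The Null Vectors Span a Small Space:* Let $\Pi_k$ project onto the vectors of $\Re^q$ that lie in $K_k$ when placed in column $p$, the other columns being zero. Its kernel has dimension at most $s$. Let $\nu$ be a weak limit point of the empirical distributions of these projectors.

Fix $H\in\mathcal Z$ and $u=u(H)$. For $0<\alpha\le1$, there is a twin $A$ with $H_A=(1-\alpha)H+\alpha H_0$. If $\mu$ is the smallest eigenvalue of $H_A$, then $\mu\to0$ and $\mu H_A^{-1}\to uu^T$ as $\alpha\to0$.

Let $\mathcal U$ be spanned by $u$ placed in column $p$, and let $\Gamma_k=u^T\Pi_ku$. Applying (13) to $y=\mu H_A^{-1}\Pi_ku$, placed in column $p$, gives

$$|Y_k\Gamma_k|\le\tau_k\,\mu/\sigma+\|X^A_{n,k}\|\,\|\mu H_A^{-1}-uu^T\| .$$

Thus (14) holds with $\delta\to0$ as $\alpha\to0$. Letting $\varepsilon\to0$ and $t\to\infty$ afterward, we get

$$\nu\{\Pi:\ \Pi u(H)=0\}\ge e\qquad\text{for every }H\in\mathcal Z .$$

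By Fubini's theorem, one projector with kernel of dimension at most $s$ annihilates $u(H)$ on a subset of $\mathcal Z$ of positive measure. By analyticity it does so on all of $\mathcal Z$. Hence $V=\mathrm{span}\,u(\mathcal Z)$ has dimension $r$ with $1\le r\le s$.

*Step 3: A Small Span Requires Many Constraints:* Let $H\in\mathcal Z$ and $u=u(H)$. The tangent space of $\mathcal Z$ is the hyperplane $\{\Delta\in\mathcal X:u^T\Delta u=0\}$. Differentiating $Hu=0$ along it gives $\Delta u=-H\dot u\in HV$. Since $\dim HV=r-1$, the space

$$\mathcal N_H=(\mathcal Xu+HV)^\perp$$

has dimension at least $q-r$.

This space meets $V$ only in zero. Indeed, a vector $w$ in both satisfies $w^THw=0$, so it is a multiple of $u$, and $u$ is not orthogonal to $\mathcal Xu$.

Choose $H_1,\dots,H_r\in\mathcal Z$ whose null vectors $u_1,\dots,u_r$ form a basis of $V$. For $w_l\in\mathcal N_{H_l}$, the matrix

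$$\sum_l(w_lu_l^T+u_lw_l^T)$$

is orthogonal to $\mathcal X$. If it vanishes, multiplying on the left by the projector onto $V^\perp$ shows that each $w_l$ lies in $V$, and hence is zero.

The codimension of $\mathcal X$ is therefore at least $r(q-r)\ge q-1>s$. This contradicts (P2). □

### D. Proof of Theorem 3

*Step 1: All Samples Get the Batch Weight:* For Gaussian data, the covariance of $\xi_1$ is nonsingular on $\mathcal S$. With $\bar M_n=\sum_kM_{n,k}\to\Psi_A$, we have

$$n\sum_kE\|M_{n,k}\xi_1\|^2-E\|\bar M_n\xi_1\|^2=\frac1n\sum_kE\|(nM_{n,k}-\bar M_n)\xi_1\|^2 .$$

The left side tends to zero by hypothesis. Using (6), we conclude that

$$\frac1n\sum_k\|nM_{n,k}-\Psi_A\|^2\to0,\qquad\max_{k\le n}\Big\|R_{n,k}-\frac kn\Psi_A\Big\|\to0.\tag{17}$$

*Step 2: Arbitrary Gains:* Take a generic $A_0$ in the open set. Take a basis $\{\Delta_l\}$ of $\mathcal X$ so small that the segments to the $A_0+\Delta_l$ stay in that set.

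By (17), we can choose $k=k(n)\in[n/2,n]$ such that $nM^A_{n,k}\to\Psi_A$ simultaneously for $A_0$ and these twins. At $A_0$, (8) and (17) show that $ng_k$ is bounded on $K_k$. Also $R^A_{n,k}U_A-R^0_{n,k}\to0$. Hence (8) gives

$$\|(\Psi_A-\Psi_0)\hat v\|=o(1)\|v\|\qquad (v\in K_k).$$

Let $K$ be a limit point of these spaces $K_k$. Then $\mathcal H_A^{-1}v=\mathcal H_0^{-1}v$ on $K$. So every $y\in\mathcal H_0^{-1}K$ satisfies $\Delta_ly=0$ for all $l$. If $t$ is the dimension of the common kernel of $\mathcal X$, it follows that

$$pq-s\le pt,\qquad s\ge tq-t(t-1)/2,$$

the second inequality by (P2).

If $t\le2p-2$, the first inequality gives $s\ge pq-2p(p-1)$. Otherwise $2p-1\le t\le q$, and the second gives $s\ge(2p-1)(q-p+1)\ge pq$. This proves the first claim.

*Step 3: A Single Gain:* If $G_k=G/k$, then $nM_{n,k}=CGB+O(\varepsilon)$ for $k\ge(1-\varepsilon)n$. By (17), $\Psi_A=CGB$, which is the same for all nearby twins.

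But $\Phi_p$ and $\Psi_A$ determine the differences $\lambda_i-\lambda_p$ and the matrix $H_A$. They thus determine $A$ up to adding a multiple of $I$. Hence $\dim\ker B\le1$, and $m\ge\mathrm{rank}\,B\ge d(d+1)/2-1$. □

## IV. An Algorithm That Attains the Bounds

We now prove Theorem 4. The idea is to share $j$ auxiliary vectors among the $p$ neurons. While an auxiliary vector serves a neuron, the pair performs Polyak–Ruppert averaging. Rotations inside the principal subspace are corrected by first-order perturbation, as in [4].

### A. Description of the Algorithm

The state has three parts:

- an orthonormal $W=[\mathbf w^1\cdots\mathbf w^p]$;
- vectors $\mathbf z^1,\dots,\mathbf z^j$ orthogonal to $W$;
- numbers $\mu_1>\dots>\mu_p=0$.

Its dimension is $N+jq+p-1$.

At step $k$, vector $a$ *serves* the neuron $i\equiv a+\lfloor k^{0.1}\rfloor\pmod p$. Let $1_{i,k}$ indicate that neuron $i$ is served, and put $n_i(k)=\sum_{l\le k}1_{i,l}$. Then $n_i(k)/k\to j/p$.

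With $S=W^TA_kW$ and $\beta_k=k^{-0.6}$, and with $a$ and $i$ paired as above, the increments are

$$\begin{aligned}
\delta\mathbf z^a&=\beta_k\big[(I-WW^T)A_k(\mathbf w^i+\mathbf z^a)-S_{ii}\mathbf z^a\big],\\
\delta\mathbf w^i&=\frac{1_{i,k}}{n_i(k)}\,\mathbf z^a+\frac1k\sum_{l\le p,\ l\ne i}\frac{S_{li}}{\mu_i-\mu_l}\,\mathbf w^l,\\
\delta\mu_i&=(S_{ii}-S_{pp}-\mu_i)/k .
\end{aligned}\tag{18}$$

The first term of $\delta\mathbf w^i$ is absent when neuron $i$ is not served. After the step, $W$ is replaced by its polar factor, and the $\mathbf z^a$ are projected onto its orthogonal complement.

This rule has the form (3), with equilibrium $W=\Phi_p$, $\mathbf z^a=0$, and $\mu_i=\lambda_i-\lambda_p$. The vector $\mathbf h$ lists the brackets in the first line for all $(a,i)$, the $\mathbf z^a$, the off-diagonal entries of $S$, and the numerators in the last line. The linearizations below show that $J$ is injective, so (A2) holds.

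### B. Analysis of the Algorithm

We first treat the nonlinear recursion for bounded $A_k$. We show that, when started at step $k_0$ within $1/k_0$ of the equilibrium, it converges with probability tending to one as $k_0\to\infty$. The index $k_0$ is only an offset in the gains, so any consistent preliminary estimate can supply the starting point. Constants may depend on $d$ and on the law of $A_k$.

*Step 1: Local Form:* Let $Q=[\phi_{p+1}\cdots\phi_d]$ and $H_i=\lambda_iI-Q^TAQ$, which is positive definite. Use the coordinates $y^i=Q^T\mathbf w^i$ and $\zeta^a=Q^T\mathbf z^a$, together with a vector $\chi$ that lists the skew part of $\Phi_p^TW$ and the errors in the $\mu_i$. Let $\rho_k$ be the norm of $(y,\zeta,\chi)$ at step $k$.

Taylor expansion of (18) gives

$$\zeta^a_k-\zeta^a_{k-1}=\beta_k\big[Q^T\xi_k\phi_i-H_i(y^i_{k-1}+\zeta^a_{k-1})+\epsilon_k\big],\tag{19}$$

$$n_i(k)y^i_k-n_i(k-1)y^i_{k-1}=1_{i,k}\,(y^i_{k-1}+\zeta^a_{k-1})+\epsilon_k,\tag{20}$$

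$$k\chi_k-(k-1)\chi_{k-1}=\mathcal L\xi_k+\epsilon_k.\tag{21}$$

Here $\mathcal L\xi$ lists the numbers $\phi_l^T\xi\phi_i/(\lambda_i-\lambda_l)$ for distinct $l,i\le p$, and the numbers $\phi_i^T\xi\phi_i-\phi_p^T\xi\phi_p$. Each $\epsilon_k$ is a martingale difference of size $O(\rho_{k-1})$ plus a term of size $O(\rho_{k-1}^2+1/k)$. The latter includes the effect of the polar factor and of the projection.

*Step 2: Convergence:* Stop the recursion at the first $k$ for which

$$\|\zeta_k\|>k^{-0.28}\quad\text{or}\quad\|(y_k,\chi_k)\|>k^{-0.45}.\tag{22}$$

Until then, the martingale differences have deterministic bounds. By Azuma's inequality and a union bound over $n\ge k_0$, all martingale estimates below hold simultaneously up to the stopping time, with probability tending to one as $k_0\to\infty$.

The factors $I-\beta_kH_i$ in (19) are deterministic, with operator norm at most $1-\beta_k(\lambda_p-\lambda_{p+1})$. Unrolling (19) gives a martingale sum whose squared weights add up to $O(\beta_n)$, plus terms of size $O(n^{-0.45})$. Hence

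$$\|\zeta_n\|=O(n^{-0.29}).\tag{23}$$

Next solve (19) for $y^i_{k-1}+\zeta^a_{k-1}$, substitute into (20), and sum over $k_0<k\le n$. The terms $\epsilon_k$ add up to $O(n^{0.44})$, because $\rho_k=O(k^{-0.28})$.

We sum the terms $H_i^{-1}(\zeta^a_k-\zeta^a_{k-1})/\beta_k$ by parts on each interval where $\lfloor k^{0.1}\rfloor$ is constant. There are at most $n^{0.1}$ such intervals, and each contributes $O(n^{0.6-0.28})$. Therefore

$$\begin{aligned}
n_i(n)\,y^i_n&=\sum_k1_{i,k}H_i^{-1}Q^T\xi_k\phi_i+O(n^{0.44}),\\
n\chi_n&=\sum_k\mathcal L\xi_k+O(n^{0.44}),
\end{aligned}\tag{24}$$

where the second line comes from (21). Both sums are $O(n^{0.54})$, so $\|(y_n,\chi_n)\|=O(n^{-0.46})$.

The constants in this bound and in (23) do not depend on $k_0$. For large $k_0$, the two bounds exclude (22). Thus the recursion is never stopped, and (24) holds for all $n$.

*Step 3: Computation of the AMSE:* The linearized recursion is (19)–(21) with $\epsilon_k=0$. For it, Step 2 is an induction on root mean square norms, with orthogonality of the noise terms in place of Azuma's inequality. So (24) holds in root mean square under (A1) alone.

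With $\xi_k=0$, the same induction shows that the effect of any initial error on the output is $O(n^{-0.56})$. This gives (A3), and shows that the first $k_0$ steps do not affect (4).

From (24) and $n_i(n)/n\to j/p$, we obtain

$$\mathrm{AMSE}=\sum_{i\le p}\ \sum_{l\le p,\ l\ne i}\frac{E(\phi_l^T\xi_1\phi_i)^2}{(\lambda_i-\lambda_l)^2}+\frac pj\sum_{i\le p}\ \sum_{l>p}\frac{E(\phi_l^T\xi_1\phi_i)^2}{(\lambda_i-\lambda_l)^2}.$$

Without the factor $p/j$, this expression is $\mathrm{AMSE}_0$. Theorem 4 follows. For bounded data, (24) also shows that the nonlinear recursion has this same first-order error on the event of Step 2. □

## V. Concluding Remarks

Equation (7) gives the best efficiency of online PCA at every memory size between one and two copies of the weights. For large $d$, extra computation on the weights alone, as in (2), cannot keep the AMSE within a constant factor of the batch value. One extra vector can, $j$ extra vectors give the factor $p/j$, and $p$ extra vectors remove the loss.

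The lower bounds concern the first-order error (4) of smooth rules that are affine in the sample and must be accurate at all large times. They count real variables rather than bits. Some regularity is unavoidable in such a count, since one unrestricted real number can encode the whole sample mean. The convergence proved in Section IV is local.

Two questions remain open. Theorems 1 and 2 take the worst case over bounded data laws, so the tradeoff for Gaussian data alone is determined here only at efficiency one, by Theorem 3. Also, for $p=1$ our results leave undecided the best efficiency at the single value $m=2d-3$.
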